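# Nearly Minimax AUC Maximization in Polynomial Time When a Linear Scorer Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for maximizing the area under the ROC curve (AUC) usually minimize a convex surrogate over linear scoring functions. The minimizer can have AUC near 0 even when some linear function has AUC 1. In this work we maximize the AUC itself. We assume that the features in $\mathbb R^d$ are bounded and that some linear function is optimal among all scoring functions. Equivalently, the probability of a positive label is an unknown monotone function, the link, of a linear score. The feature distribution is otherwise arbitrary.

Suppose that the link is $L$-Lipschitz, or that the score has a density bounded by $L$. We give a polynomial-time algorithm whose AUC, after $n$ examples, is within
$$O\Big(\sqrt{d/(np_0)}\,\ln(n/\delta)\ln(nL/\delta)\Big)$$
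of the optimum with probability $1-\delta$. Here $p_0$ is the probability of the rarer class, and $L$ need not be known. The rate is minimax up to the two logarithms. The returned scorer is not linear, and the algorithm stores its examples.

## 1 Introduction

The AUC of a scoring function is the probability that it ranks a random positive example above a random negative one. This objective is discontinuous and is defined on pairs. Ying, Wen and Lyu [1] dealt with the pairs. For the square surrogate and linear functions they found a saddle point formulation over single examples, and their algorithm SOLAM solves it at rate $\tilde O(n^{-1/2})$. Later work obtained faster rates and covered other convex surrogates [2, 3, 4].

These guarantees concern the surrogate. The square loss is chosen in [1] because it is consistent with AUC [5], but consistency refers to minimization over all measurable functions. It fails for linear functions, even when a linear function is the best possible scorer (Proposition 3). Maximizing the empirical AUC over linear functions has excess risk $O(\sqrt{d/n})$ for balanced classes [6], but that optimization problem is NP-hard [7]. We ask whether its rate can be reached efficiently when the linear model is correct.

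A correct linear model is a *monotone single-index model*. The Isotron [8] and its successors [9, 10] learn such models efficiently, with bounds polynomial in the Lipschitz constant $L$ of the link. For example, the squared error $\tilde O((dL^2/n)^{1/3})$ of [9] gives an AUC rate of $n^{-1/6}$. More general links have been treated for Gaussian features [11]. Bounding the excess AUC by the $L_1$ error of estimated class probabilities cannot give a rate better than $n^{-1/3}$, the rate of monotone regression in one dimension. The omniprediction algorithms of [12] have square-root regret, but competing with all halfspaces in that way requires enumeration or an agnostic learning oracle.

Our contributions are as follows.

- For bounded features and an optimal linear scorer, we give a polynomial-time algorithm with excess AUC $\tilde O(\sqrt{d/(np_0)})$. A Lipschitz bound on the link, or a density bound on the score, enters only through its logarithm. To our knowledge, no efficient method was known to reach this rate without restrictions on the shape of the feature distribution.
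- Under the same model with a Lipschitz link, the underlying online forecaster has regret $\tilde O(\sqrt{dT})$ at all decision thresholds simultaneously, on every fixed sequence of $T$ bounded feature vectors.
- We show that the AUC rate is optimal up to logarithms in $d$, $n$ and $p_0$ jointly.

The proof has two main ingredients. The first is an online test for correlation between residuals and linear functions. It has *relative* accuracy $\gamma$ and down-weights only $\tilde O(d/\gamma^2)$ examples. The second is a partition argument showing that a given threshold needs this test on only polylogarithmically many ranges of forecasts. Paying for it at every forecast level would lead back to a cube-root rate.

Several tools are borrowed. The forecasting step is defensive forecasting [13, 14], and testing residuals on ranges of forecasts is multicalibration [15]. Threshold losses and threshold calibration appear in [12, 16], and the use of the inverse link comes from [8]. Removing or down-weighting outlying examples is standard in learning noisy halfspaces [17, 18]. Our volume argument is related to randomized cutting-plane methods [19].

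## 2 Method

Let $(x,y)$ have an unknown distribution $\rho$ on $\mathbb R^d\times\{0,1\}$. As in [1], the features are bounded, and we scale them so that $\|x\|_2\le1$. Write
$$\eta(x)=\Pr(y=1\mid x),\qquad p=\Pr(y=1)\in(0,1),\qquad p_0=\min(p,1-p).$$
Counting ties as one half, and taking $x,x'$ independent,
$$\mathrm{AUC}(f)=\frac12+\frac{\mathbb E\big[(\eta(x)-\eta(x'))\,\mathrm{sign}(f(x)-f(x'))\big]}{4p(1-p)}.\tag{1}$$
Let $\mathrm{AUC}^*=\mathrm{AUC}(\eta)$ be the maximum over all measurable $f$. The notation $O(\cdot)$ hides absolute constants only, and $\tilde O(\cdot)$ also hides logarithms.

We assume that for some $\|\mathbf w^*\|_2\le1$ and some nondecreasing link $u:\mathbb R\to[0,1]$,
$$\eta(x)=u(\mathbf w^{*\top}x)\quad\text{almost surely}.\tag{2}$$

This holds exactly when a linear function attains $\mathrm{AUC}^*$. Indeed, by (1), $f$ is optimal if and only if $\eta(x)>\eta(x')$ implies $f(x)>f(x')$ almost surely. In that case, for each rational $q\in[0,1]$, the set $\{\eta>q\}$ agrees almost surely with $\{f\in J_q\}$ for an upward-closed set $J_q\subseteq\mathbb R$. Then $\eta=u(f)$ for $u(s)=\sup\{q:s\in J_q\}$, with $\sup\emptyset=0$.

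### 2.1 Main Result

We measure the effect of a small change in the score by
$$\omega(\tau)=\mathbb E\big[u(\mathbf w^{*\top}x+\tau)-u(\mathbf w^{*\top}x-\tau)\big].$$

**Theorem 1.** *There is a randomized algorithm that takes $n$ examples and $\delta\in(0,1/2)$, and returns a scoring function $\hat f$. Training and evaluation take time polynomial in the input length and $\ln(1/\delta)$. If the examples are i.i.d. from a distribution with $\|x\|_2\le1$ that satisfies (2), then with probability at least $1-\delta$,*
$$\mathrm{AUC}^*-\mathrm{AUC}(\hat f)=O\left(\inf_{0<\tau\le1}\Big\{\sqrt{\frac d{np_0}}\,\ln\frac n\delta\,\ln\frac n{\tau\delta}+\frac{\omega(\tau)}{p_0^2}\Big\}\right).$$

**Corollary 1.** *Suppose in addition that $u$ is $L$-Lipschitz, or that $\mathbf w^{*\top}x$ has a density bounded by $L$, where $L\ge1$. Then with probability at least $1-\delta$,*
$$\mathrm{AUC}^*-\mathrm{AUC}(\hat f)=O\Big(\sqrt{\frac d{np_0}}\,\ln\frac n\delta\,\ln\frac{nL}\delta\Big).$$

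*Proof.* In both cases $\omega(\tau)\le2L\tau$. For the second case, use $\int[u(s+\tau)-u(s-\tau)]\,ds\le2\tau$. We may assume $np_0\ge1$. Take $\tau=1/(Ln^3)$. □

The first step toward Theorem 1 replaces pairs by single examples. For a threshold $\mu\in[0,1]$ and a forecast $h$, define
$$\mathcal L_\mu(h,\eta)=(\mu-\eta)_+\mathbb I_{[h\ge\mu]}+(\eta-\mu)_+\mathbb I_{[h\le\mu]},\qquad \mathcal R_\mu(f)=\mathbb E\,\mathcal L_\mu(f(x),\eta(x)).$$
The next statement is a form of the familiar relation between ROC curves and cost-sensitive classification.

**Proposition 1.** *Every measurable $f$ with values in $[0,1]$ satisfies*
$$\mathrm{AUC}^*-\mathrm{AUC}(f)\le\frac{\sup_\mu\mathcal R_\mu(f)}{p(1-p)}.$$

*Proof.* Let $U$ and $U^*$ be the quantile ranks of $f(x)$ and $\eta(x)$. Break ties at random, so that both are uniform on $[0,1]$. The numerator in (1) equals $4\mathbb E[\eta U]-2p$. Hence
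$$p(1-p)\big(\mathrm{AUC}^*-\mathrm{AUC}(f)\big)=\int_0^1\mathbb E\big[\eta\,(\mathbb I_{[U^*>q]}-\mathbb I_{[U>q]})\big]\,dq .$$
Fix $q$, and let $\mu$ be the $q$-quantile of $f(x)$. The two indicators have equal means, so we may replace $\eta$ by $\eta-\mu$. The integrand is then at most
$$\mathbb E(\eta-\mu)_+-\mathbb E\big[(\eta-\mu)\mathbb I_{[U>q]}\big]=\mathbb E\big[(\mu-\eta)_+\mathbb I_{[U>q]}+(\eta-\mu)_+\mathbb I_{[U\le q]}\big]\le\mathcal R_\mu(f).\qquad\square$$

### 2.2 An Online Algorithm for All Thresholds

The algorithm, called AURA (audited ranking), has three parameters: a power of two $T\ge4$, a resolution $\tau\in(0,1]$, and $\delta\in(0,1/2)$. Put
$$D=d+1,\qquad \ell=\ln\frac T\delta,\qquad\Lambda=\ln\frac T{\tau\delta}.$$
Let $\varepsilon$ be the least integer power of two that is at least $\ell\Lambda\sqrt{d/T}$. If $\varepsilon>1$, our bounds are trivial and we forecast a constant. So assume $\varepsilon\le1$. Then $d\le T$, both $\ell$ and $\Lambda$ are at most $\sqrt T$, and $\varepsilon\ge T^{-1/2}$.

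In round $t$, the algorithm sees $x_t$, issues a forecast $h_t$ in the grid $\mathcal G=\{(j-\frac12)/T:1\le j\le T\}$, and then sees $y_t$. Write $a_t=(x_t,1)\in\mathbb R^D$ and $r_t=y_t-h_t$.

**Auditors.** There is one auditor $(I,\gamma)$ for each dyadic interval $I\subseteq[0,1]$ of length $|I|\ge\varepsilon$ and each tolerance $\gamma\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$. No grid point is an endpoint of such an interval. The auditor's step size is $\lambda=\gamma/(C_0\ell)$, where $C_0$ is a sufficiently large absolute constant.

The auditor holds a set $A$ of past rounds, initially empty, with weights $c_t\in(0,1]$. For $v\in\mathbb R^D$ define
$$S(v)=\frac\tau D\|v\|_1+\sum_{t\in A}c_t|v^\top a_t|,\qquad N(v)=\lambda\Big(\gamma S(v)-\sum_{t\in A}c_tr_t\,v^\top a_t\Big).\tag{3}$$
The function $N$ is convex and positively homogeneous. We will show that $e^{-N}$ stays integrable.

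In round $t$, let $\alpha=\mathbb E|v^\top a_t|$ and $\beta=\mathbb E\,v^\top a_t$, where $v$ has density proportional to $e^{-N}$. The auditor computes estimates satisfying
$$\alpha\le\hat\alpha\le2\alpha,\qquad|\hat\beta-\beta|\le\gamma\alpha/4,\tag{4}$$
and sets $c_t=\min(1,1/\hat\alpha)$. It *defers* if $c_t<1$. It is *awake* if all auditors $(I,\gamma')$ with $\gamma'<\gamma$ defer.

**Bettors.** Each auditor has $2T+1$ bettors, each with initial wealth 1. In each round a bettor announces a stake $b(h)$ for every $h\in\mathcal G$. The stakes are zero if the auditor is not awake. Otherwise:

- the *linear bettor* stakes $\lambda c_t\hat\beta\,\mathbb I_{[h\in I]}$;
- for each $q\in\mathcal G$ and each sign, a *threshold bettor* stakes $\pm\frac\gamma2c_t\,\mathbb I_{[h\in I,\ h\ge q]}$.

Stakes are truncated to $[-\frac12,\frac12]$, which has no effect when (4) holds. There are $T^{O(1)}$ bettors in total.

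| Audited Ranking (AURA), round $t$ |
|---|
| 1. Receive $x_t$. Compute all weights and stakes. |
| 2. Form $G(h)=\sum_kW_kb_k(h)$, where bettor $k$ has wealth $W_k$ and stake $b_k$. |
| 3. If $G(\min\mathcal G)\le0$, set $h_t=\min\mathcal G$. Otherwise, if $G(\max\mathcal G)\ge0$, set $h_t=\max\mathcal G$. |
| 4. If neither holds, find adjacent grid points $h<h'$ with $G(h)>0\ge G(h')$. Draw $h_t\in\{h,h'\}$ so that $\mathbb E\,G(h_t)=0$. |
| 5. Receive $y_t$. Multiply each $W_k$ by $1+r_tb_k(h_t)$. |
| 6. Every awake auditor with $h_t\in I$ adds $t$ to its set $A$. |

Table 1: One round of the algorithm.

Fix the random bits of round $t$ before $x_t$ arrives. Steps 1–4 then define a function $f_t$ with $h_t=f_t(x_t)$. After $T$ rounds, AURA returns the pointwise lower median $\hat f$ of $f_1,\dots,f_T$.

## 3 Analysis

We first state the online guarantee. Write $s_t=\mathbf w^{*\top}x_t$ and $\eta_t=u(s_t)$.

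**Theorem 2.** *Fix any $x_1,\dots,x_T,\mathbf w^*$ in the unit ball and any nondecreasing $u:\mathbb R\to[0,1]$. Let the labels be independent with means $\eta_t$. With probability at least $1-\delta$, AURA satisfies, for all $\mu\in[0,1]$,*
$$\sum_{t=1}^T\mathcal L_\mu(h_t,\eta_t)\le O\big(\ell\Lambda\sqrt{dT}\big)+\sum_{t=1}^T\big[u(s_t+\tau)-u(s_t-\tau)\big].$$

**Corollary 2.** *On $T$ i.i.d. examples with $\|x\|_2\le1$ that satisfy (2), with probability at least $1-2\delta$,*
$$\sup_\mu\mathcal R_\mu(\hat f)=O\big(\ell\Lambda\sqrt{d/T}+\omega(\tau)\big).$$

The same bound holds for the excess classification error of $\mathbb I_{[\hat f\ge1/2]}$, which is at most $2\mathcal R_{1/2}(\hat f)$. It also holds for the squared error $\mathbb E(\hat f-\eta)^2=2\int_0^1\mathcal R_\mu(\hat f)\,d\mu$.

The proof uses four lemmas and two published facts.

- **Log-concave tails** (Borell's lemma [20]). There is an absolute constant $K\ge1$ such that every nonzero linear function $z$ of a vector with a log-concave density satisfies
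$$\mathbb E\big[z^2\exp\big(|z|/(K\,\mathbb E|z|)\big)\big]\le K(\mathbb E|z|)^2.\tag{5}$$
- **Sampling** [21, 22]. Suppose that a convex body in $\mathbb R^D$ has a separation oracle and lies between given concentric balls of radii $R_1<R_2$. Its uniform distribution can be sampled to total variation error $\zeta$ in time polynomial in $D$, $\ln(R_2/R_1)$ and $\ln(1/\zeta)$.

The first lemma is deterministic. It holds for all forecasts and labels.

**Lemma 1.** *Suppose that an auditor's estimates always satisfy (4). Then $Z=\int e^{-N(v)}dv$ stays finite and grows by a factor of at most $3/2$ per round. Moreover:*

*(a) At all times, $\big|\sum_{t\in A}c_tr_tv^\top a_t\big|\le\gamma S(v)$ for all $v$.*

*(b) When $t$ joins $A$, we have $c_t|v^\top a_t|\le8\lambda\gamma S(v)$ for all $v$, with $S$ evaluated before the update.*

*(c) If $W$ is the final wealth of the linear bettor, then*
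$$\#\{t\in A:c_t<1\}\le\frac6{\lambda\gamma}\big(O(d\Lambda)+\ln W\big).$$

*Proof.* Suppose that $Z<\infty$ and that $t$ joins $A$. Let $z(v)=c_tv^\top a_t$, and take expectations under the current density. By (4), $\mathbb E|z|\le1$, and $\mathbb E|z|\ge1/2$ if $c_t<1$.

The update multiplies $Z$ by $\mathbb Ee^X$, where $X=\lambda(r_tz-\gamma|z|)$. We have $|X|\le2\lambda|z|$ and $e^X\le1+X+X^2e^{|X|}$. For large $C_0$ we also have $\lambda\le\gamma/(16K)$. Applying (5) and then (4),
$$\begin{aligned}
\mathbb Ee^X&\le1+\lambda r_tc_t\beta-\lambda\gamma\,\mathbb E|z|+4K\lambda^2\,\mathbb E|z|\\
&\le1+\lambda r_tc_t\hat\beta-\tfrac12\lambda\gamma\,\mathbb E|z|\\
&\le(1+\lambda r_tc_t\hat\beta)\big(1-\tfrac13\lambda\gamma\,\mathbb E|z|\big).
\end{aligned}\tag{6}$$
The last step uses $|\lambda r_tc_t\hat\beta|\le1/2$. This proves the claims about $Z$.

(a) If $N$ were negative somewhere, it would be negative on an open cone, and $Z$ would be infinite. Thus $N(v)\ge0$ and $N(-v)\ge0$, which is (a).

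(b) For $v\ne0$, let $v_0=v/(2\lambda\gamma S(v))$. Then $N(v_0)+N(-v_0)=1$, so $N(v_0)\le1$. Subadditivity gives $e^{-N(v'-v_0)}\le e\cdot e^{-N(v')}$ for all $v'$. Hence, for $v'$ drawn from the current density,
$$|z(v_0)|\le\mathbb E|z(v'+v_0)|+\mathbb E|z(v')|\le e+1<4.$$

(c) Initially $Z$ equals $Z_0=(2D/(\lambda\gamma\tau))^D$. At all times $N(v)\le\lambda(1+2T)\|v\|_1\le T\|v\|_1$, so $Z\ge(2/T)^D$. Thus $\ln(Z_0/Z)\le O(d\Lambda)$. The first factor in the last line of (6) is the linear bettor's wealth multiplier. Multiplying (6) over $A$ therefore gives
$$Z/Z_0\le W\exp\big(-\tfrac16\lambda\gamma\,\#\{t\in A:c_t<1\}\big).\qquad\square$$

**Lemma 2.** *AURA can be implemented in polynomial time so that, with probability at least $1-\delta/4$, (4) holds for all auditors and rounds.*

*Proof.* Suppose that (4) has held so far. The convex set $\mathcal K=\{N\le1\}$ has an explicit separation oracle and contains the Euclidean ball of radius $1/(T\sqrt D)$. Its volume is $Z/D!\le(3/2)^TZ_0$.

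For $v\in\mathcal K$, the set $\mathcal K$ contains the cone with apex $v$ over the central section of this ball orthogonal to $v$. Comparing volumes gives $\|v\|_2\le\exp(T^{O(1)})$. So we can sample from $\mathcal K$ in polynomial time.

Let $V$ be uniform on $\mathcal K$. Multiplying $V$ by an independent Gamma variable of shape $D+1$ gives density $e^{-N}/Z$. Hence
$$\alpha=(D+1)\,\mathbb E|V^\top a_t|,\qquad\beta=(D+1)\,\mathbb E\,V^\top a_t.$$
By (5), medians of means of $O(\ell/\gamma^2)$ samples estimate both within $\gamma\alpha/8$. The failure probability is small enough for a union bound over all auditors and rounds. Multiplying the first estimate by $3/2$ gives (4), with room to round to polynomially many bits.

The samples are drawn before $x_t$ arrives and are stored, so $f_t$ can be evaluated in polynomial time. A fixed polynomial time limit handles runs in which an estimate fails. □

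The next lemma passes from the labels to their means. Write $e_t=\eta_t-h_t$. For an auditor with final set $A$, let
$$\mathcal E=\gamma|A|+\ell/\gamma\ \ge1.$$

**Lemma 3.** *In the setting of Theorem 2, with probability at least $1-\delta$, every auditor satisfies*
$$\Big|\sum_{t\in A}c_te_t(s_t-m)\Big|\le2\gamma\Big(\tau+\sum_{t\in A}c_t|s_t-m|\Big)\quad\text{for all }m\in[-1,1],\tag{7}$$
$$\Big|\sum_{t\in A}c_te_t\,\mathbb I_{[h_t\ge q]}\Big|=O(\mathcal E)\quad\text{for all }q\in\mathcal G,\tag{8}$$
$$\#\{t\in A:c_t<1\}=O(d\Lambda\ell/\gamma^2).\tag{9}$$

*Proof.* We analyze the process in which any estimate violating (4) is replaced by the exact value. By Lemma 2, it agrees with AURA with probability at least $1-\delta/4$.

*Wealth.* In each case of steps 3 and 4, conditionally on the past and the stakes,
$$\mathbb E\big[(\eta_t-h_t)G(h_t)\big]\le\frac1T\max_h|G(h)|\le\frac1T\sum_kW_k.$$
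In step 4 this holds because $\mathbb E\,G(h_t)=0$ allows us to replace $\eta_t$ by $h$. So the expected total wealth grows by a factor of at most $1+1/T$ per round. By Markov's inequality, with probability at least $1-\delta/4$, every final wealth satisfies $\ln W_k\le O(\ell)$. Lemma 1(c) now gives (9).

*Noise.* Let $\xi_t=y_t-\eta_t$, so that $e_t=r_t-\xi_t$. If $z_t$ is determined before $y_t$ is revealed, Hoeffding's lemma shows that
$$\exp\Big(\vartheta\sum\xi_tz_t-\frac{\vartheta^2}8\sum z_t^2\Big)\tag{10}$$
is a supermartingale for every real $\vartheta$.

To prove (8), take $z_t=c_t\mathbb I_{[t\in A,\ h_t\ge q]}$. The wealth bound for the threshold bettors, with $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, gives $|\sum r_tz_t|=O(\mathcal E)$. Using (10) with $\vartheta=\pm\gamma$ gives $|\sum\xi_tz_t|=O(\mathcal E)$ for all auditors and all $q$, with probability at least $1-\delta/4$.

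To prove (7), fix $v\ne0$ and take $z_t=c_tv^\top a_t\,\mathbb I_{[t\in A]}$. By Lemma 1(b), $S(v)$ at most doubles in each round, and its final value satisfies $\sum z_t^2\le8\lambda\gamma S(v)^2$. That final value lies in $[B,2B)$ for one of the $T+1$ numbers $B=2^j\tau\|v\|_1/D$, $0\le j\le T$. For each $B$, (10) gives
$$\Pr\Big(\Big|\sum\xi_tz_t\Big|\ge\gamma B,\ \sum z_t^2\le32\lambda\gamma B^2\Big)\le2e^{-\gamma/(16\lambda)}=2e^{-C_0\ell/16}.$$
Apply this to $v_m=(\mathbf w^*,-m)$ for $m\in\{-1,0,1,s_1,\dots,s_T\}$. There are $T^{O(1)}$ events in all. For large $C_0$, with probability at least $1-\delta/4$, every auditor satisfies
$$\Big|\sum_{t\in A}c_t\xi_t(s_t-m)\Big|\le\gamma S(v_m)$$
at all these values of $m$. Between consecutive values, both the sum and $S(v_m)$ are affine in $m$. So the inequality holds throughout $[-1,1]$. Combining it with Lemma 1(a) and $\|v_m\|_1\le D$ gives (7). □

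The rest of the proof of Theorem 2 is deterministic. Set $u=0$ on $(-\infty,-2)$ and $u=1$ on $(2,\infty)$, which changes nothing in the statement.

Fix $\mu$, and call round $t$ *low* if $u(s_t+\tau)<\mu$. Suppose that low rounds exist, and let $\theta$ be their largest score. The low rounds are then exactly those with $s_t\le\theta$. Define
$$g_t=(\mu-\eta_t)\,\mathbb I_{[s_t\le\theta]}\ge0,\qquad q_j=u(\theta+2^j\tau)\quad\text{for }0\le j\le J=\lceil\log_2(4/\tau)\rceil.$$
Thus $q_0<\mu$ and $q_J=1$. Let $Q=\{\mu,q_0,\dots,q_J\}$.

Starting from $[0,1]$, repeatedly bisect any interval $I$ with $|I|>\varepsilon$ and $\mathrm{dist}(I,Q)<|I|$. At most $3|Q|$ intervals of each length are bisected. The resulting partition $\mathcal P$ therefore has
$$|\mathcal P|=O(\Lambda\ln T).\tag{11}$$
The algorithm does not know $\mathcal P$, but it has auditors for all of its intervals.

**Lemma 4.** *Let $I\in\mathcal P$ with $\sup I\ge\mu$. If the auditor $(I,\gamma)$ satisfies (7) and (8), then $\sum_{t\in A}c_tg_t=O(\mathcal E)$.*

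*Proof.* All sums are over $A$, which we may assume is nonempty.

**Case 1: $|I|\le8\gamma$.** Put $\bar h=\sup I$. Then $g_t\le(\bar h-\eta_t)_+$, and (8) gives
$$\Big|\sum c_t(\eta_t-\bar h)\Big|=O(\mathcal E).\tag{12}$$
Let $\nu=\sum c_t$, and let $\langle\cdot\rangle$ denote the average with weights $c_t/\nu$. Put $m=\langle s\rangle$ and $\varrho=\langle|s-m|\rangle$.

Suppose first that $\nu\varrho\ge\tau/2$. Since $\langle s-m\rangle=0$, inequality (7) gives
$$\big\langle(\eta-u(m))(s-m)\big\rangle=\big\langle(\eta-\bar h)(s-m)\big\rangle\le10\gamma\varrho+2\gamma\tau/\nu\le14\gamma\varrho.$$
By monotonicity of $u$, the left side equals
$$\big\langle(\eta-u(m))_+(s-m)_+\big\rangle+\big\langle(u(m)-\eta)_+(m-s)_+\big\rangle.$$
In each product, the two factors are monotone in $s$ in the same direction, and the second factor has average $\varrho/2$. By Chebyshev's association inequality, the sum is at least $\frac\varrho2\langle|\eta-u(m)|\rangle$.

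Hence $\langle|\eta-u(m)|\rangle\le28\gamma$, and so $\langle|\eta-\langle\eta\rangle|\rangle\le56\gamma$. With (12), this gives $\sum c_t|\eta_t-\bar h|=O(\mathcal E)$, which suffices.

Suppose instead that $\nu\varrho<\tau/2$. The rounds with $|s_t-m|\ge\tau/2$ then have total weight less than 1.

- If $m\ge\theta+\tau/2$, they include all low rounds, so $\sum c_tg_t\le1$.
- If $m<\theta+\tau/2$, every other round has $\eta_t\le q_0<\bar h$. Thus $\sum c_t(\eta_t-\bar h)_+\le1$, and (12) gives $\sum c_t(\bar h-\eta_t)_+=O(\mathcal E)$.

**Case 2: $|I|>8\gamma$.** Since $|I|>\varepsilon$ and $I$ was not bisected, $\mathrm{dist}(I,Q)>8\gamma$. So there is $j<J$ such that every $h\in I$ satisfies
$$h>\mu+8\gamma,\qquad q_j<h<q_{j+1}-8\gamma.$$
Put $\Delta=2^j\tau$ and $\phi(h)=\inf\{s:u(s)\ge h\}$. On $I$, the function $\phi$ is nondecreasing and takes values in $[\theta+\Delta,\theta+2\Delta]$. Define
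$$\sigma_t=\frac{s_t-\theta}\Delta,\qquad\varphi_t=\frac{\phi(h_t)-\theta}\Delta\in[1,2].$$
Monotonicity of $u$ gives $e_t(\sigma_t-\varphi_t)\ge0$.

As a function of $h_t$, the quantity $\varphi_t$ is a nonnegative combination of the indicators $\mathbb I_{[h_t\ge q]}$, with coefficients summing to at most 2. Thus (8) gives $|\sum c_te_t\varphi_t|=O(\mathcal E)$. Apply (7) with $m=\theta$ and divide by $\Delta\ge\tau$. Together these give
$$\sum c_t\big[e_t(\sigma_t-\varphi_t)-2\gamma|\sigma_t|\big]\le O(\mathcal E).\tag{13}$$
We bound the bracket from below.

- If $\sigma_t\le0$, then $-e_t\ge8\gamma+g_t$ and $\varphi_t-\sigma_t\ge1+|\sigma_t|$. The bracket is at least $g_t$.
- If $0<\sigma_t\le4$, the bracket is at least $-8\gamma$.
- If $\sigma_t>4$, then $\eta_t\ge q_{j+1}$, so $e_t\ge8\gamma$. Also $\sigma_t-\varphi_t\ge\sigma_t/2$. The bracket is nonnegative.

In the last two cases $g_t=0$. So (13) yields $\sum c_tg_t\le O(\mathcal E)+8\gamma|A|=O(\mathcal E)$. □

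**Proof of Theorem 2.** Assume the event of Lemma 3, and fix $\mu$. A round that is not low has $(\mu-\eta_t)_+\le u(s_t+\tau)-u(s_t)$. If low rounds exist, form $\mathcal P$ as above. Put $H=d\Lambda\ell$.

Take $I\in\mathcal P$ with $\sup I\ge\mu$, and let $T_I=\#\{t:h_t\in I\}$. The auditor $(I,\varepsilon)$ has $|A|=T_I$. For $\gamma>\varepsilon$, the set $A$ of $(I,\gamma)$ consists of the rounds that $(I,\gamma/2)$ added and deferred. By (9), it has size $O(H/\gamma^2)$.

Every round with $h_t\in I$ is either added with weight 1 by one of these auditors or deferred by $(I,1)$. By (9), the second alternative occurs $O(H)$ times. Lemma 4 therefore gives
$$\sum_{t:\,h_t\in I}g_t=O\Big(\varepsilon T_I+\sum_\gamma\frac H\gamma\Big)=O\Big(\varepsilon T_I+\frac H\varepsilon\Big).$$
Summing over $I$ and using (11),
$$\sum_{t:\,h_t\ge\mu}g_t=O\Big(\varepsilon T+\frac{d\Lambda^2\ell^2}\varepsilon\Big)=O\big(\ell\Lambda\sqrt{dT}\big).$$
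This bounds the first term of $\mathcal L_\mu$.

For the second term, replace $s_t,h_t,\mu,u(\cdot)$ by $-s_t,\ 1-h_t,\ 1-\mu,\ 1-u(-\,\cdot)$. The grid, the family of intervals, (7) and (9) are preserved. Property (8) is preserved by taking differences. The same argument then applies, and the rounds that are not low contribute at most $u(s_t)-u(s_t-\tau)$ each. □

**Proof of Corollary 2.** Apply Theorem 2 conditionally on the features. Given the past and the random bits of round $t$, the variable $\mathcal L_\mu(h_t,\eta_t)\in[0,1]$ has mean $\mathcal R_\mu(f_t)$. Use Azuma's inequality for each $\mu\in\mathcal G$, and Hoeffding's inequality for the last sum in Theorem 2. With probability at least $1-2\delta$,
$$\max_{\mu\in\mathcal G}\frac1T\sum_{t=1}^T\mathcal R_\mu(f_t)\le O\big(\ell\Lambda\sqrt{d/T}\big)+\omega(\tau).$$
If $\hat f(x)\ge\mu$, then at least half of the $f_t(x)$ are at least $\mu$, and similarly for the reverse inequality. Hence $\mathcal R_\mu(\hat f)\le\frac2T\sum_t\mathcal R_\mu(f_t)$.

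Finally, $\hat f$ takes values in $\mathcal G$. So for $\mu\notin\mathcal G$, the risk $\mathcal R_\mu(\hat f)$ is at most the sum of the risks at the one or two neighboring grid points. □

**Proof of Theorem 1.** We may assume that $np_0$ exceeds a large constant times $\ln(n/\delta)$, since otherwise the bound is trivial. With probability at least $1-\delta/4$, each class then has at least $np_0/2$ examples. Condition on labels for which this holds. Let $T$ be the largest power of two not exceeding half the smaller class count, so that $T\ge np_0/8$.

*Balancing.* Reserve $T$ examples of each class for validation. Toss $T$ fair coins, and for each toss take an unused example of the indicated class. This gives an i.i.d. sequence from the equal mixture $\bar\rho$ of the two class distributions.

Every function has the same AUC under $\bar\rho$ and $\rho$. Moreover, $\bar\rho$ satisfies (2) with link $\psi\circ u$, where
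$$\psi(\eta)=\frac{(1-p)\eta}{(1-p)\eta+p(1-\eta)},\qquad0\le\psi'\le\frac1{p_0}.$$
Since $d\bar\rho/d\rho\le1/p_0$, the function $\omega$ for $\bar\rho$ is at most $\omega(\tau)/p_0^2$.

*Choosing the resolution.* Run AURA on this sequence with confidence parameter $\delta/4$, once for each $\tau_j=2^{-2^j}$ with $0\le j\le\log_2T$. Return the scorer that ranks $T$ disjoint positive–negative validation pairs best. By Hoeffding's inequality, this selection loses $O(\sqrt{\ln(T/\delta)/T})$ with probability at least $1-\delta/4$.

Fix a $\tau$ that attains the infimum in Theorem 1 within a factor of 2. If $\log_2(1/\tau)>T$, the bound is trivial. Otherwise some $\tau_j\le\tau$ has $\ln(1/\tau_j)\le1+2\ln(1/\tau)$, and $\omega(\tau_j)\le\omega(\tau)$. Apply Corollary 2 to that run, followed by Proposition 1 with class probability $1/2$. The running time follows from Lemma 2. □

## 4 Lower Bounds

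We first show, by the standard hypercube method, that only logarithms can be removed from Corollary 1.

**Proposition 2.** *Let $0<p\le1/2$. For every learner using $n$ examples, there is a distribution with $\|x\|_2\le1$ and $\Pr(y=1)=p$ that satisfies (2) with a $\sqrt d$-Lipschitz link, and for which*
$$\mathbb E\big[\mathrm{AUC}^*-\mathrm{AUC}(\hat f)\big]\ge\frac1{128}\min\Big(1,\sqrt{\frac d{np}}\Big).$$

*Proof.* Put $\zeta=\frac1{16}\min(1,\sqrt{d/(np)})$, and draw $\sigma$ uniformly from $\{\pm1\}^d$. Let $x$ be uniform on the $2d$ signed coordinate vectors $\pm\mathbf e_j$, and let $\eta(x)=p(1+\zeta\sigma^\top x)$. The assumptions hold with $\mathbf w^*=\sigma/\sqrt d$ and a clipped linear link.

Let $F(x)=\mathbb E_{x'}\,\mathrm{sign}(\hat f(x)-\hat f(x'))$ and $F_j=\frac12(F(\mathbf e_j)-F(-\mathbf e_j))\in[-1,1]$. By (1),
$$\mathrm{AUC}^*-\mathrm{AUC}(\hat f)=\frac\zeta{2(1-p)}\Big(\frac12-\frac1d\sum_{j=1}^d\sigma_jF_j\Big).$$
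Two sample distributions that differ only in $\sigma_j$ have Kullback–Leibler divergence at most $32np\zeta^2/d\le1/8$. By Pinsker's inequality their total variation distance is at most $1/4$, so $\mathbb E[\sigma_jF_j]\le1/4$. The excess AUC, averaged over $\sigma$, is therefore at least $\zeta/8$. □

Next we show that solving the surrogate problem of [1], however accurately, cannot give Theorem 1. The example is in the spirit of Long and Servedio's construction for classification [23]. It covers the square, logistic and exponential losses.

**Proposition 3.** *Let $\Phi$ be differentiable and strictly convex with $\Phi'(0)<0$. For every $R>0$ and $\zeta\in(0,1/2)$, there is a distribution with features in the unit disk for which a linear function has AUC 1, while the minimizer of*
$$\mathbb E\big[\Phi(\mathbf w^\top(x-x'))\mid y=1,\ y'=0\big]$$
*over $\|\mathbf w\|_2\le R$ has AUC at most $2\zeta$.*

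*Proof.* Put all negatives at the origin. Put the positives at $(1,0)$, $(0,1)$ and $(a,-2a)$ with probabilities $\zeta$, $\zeta$ and $1-2\zeta$, where $a>0$ is small. The direction $(3,1)$ has AUC 1.

As $a\to0$, the objective converges uniformly on the ball to $\zeta\Phi(w_1)+\zeta\Phi(w_2)$ plus a constant. By strict convexity, symmetry and $\Phi'(0)<0$, this limit has a unique minimizer $(w_0,w_0)$, with $w_0>0$. For small $a$, the actual minimizer therefore has $w_1<2w_2$. It ranks the third positive point below every negative. □

## 5 Conclusion

For bounded features and an optimal linear scorer, the true AUC can be maximized in polynomial time at the minimax rate, up to logarithmic factors. One of these factors involves a Lipschitz bound on the link or a density bound on the score.

Three questions remain. First, AURA returns a nonlinear scorer, and we do not know how to obtain a linear one efficiently at the same rate. Second, empirical AUC maximization has no dependence on $L$, and we do not know whether an efficient algorithm can avoid the factor $\ln L$ at this rate. Third, AURA stores its examples and samples from convex bodies. It is open how close one can come to the $O(d)$ memory and update time of SOLAM while keeping a guarantee for the AUC itself.
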